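# Distributional Off-Policy Evaluation with Rewards Missing Not at Random: The Benefit of Horizon and the Price of Missingness Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged data in reinforcement learning often lose rewards in a way that depends on their values. Wei, Qu and Miao (2026) use the next state as a shadow variable to evaluate the mean return of policies that react to these losses. In their model, reacting cannot raise the mean but can reduce risk. We therefore ask how well the *distribution* of the return can be estimated. For a single step this problem is severely ill-posed. We show that the horizon repairs it.

For bounded rewards, an unknown missingness mechanism and a Gaussian shadow, we obtain Kolmogorov risk $O(T\log n/\sqrt n+e^{-cT})$ from $n$ trajectories of length $T$. No smoothness of the reward law or the mechanism is needed, and a polynomial rate is impossible unless $T\gtrsim\log n$. At a fixed horizon, when rewards contain Gaussian noise, the worst-case minimax rate for policies that read $k$ missingness indicators is $n^{-\gamma/2+o(1)}$, where
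$$\gamma=\frac{(T-k)\rho}{1+(T-k-1)\rho}$$
and $\rho$ is the reliability of the shadow. Each indicator that the policy reads thus costs exactly one step of horizon.

## 1. Introduction

Off-policy evaluation (OPE) assesses a new policy from data collected under an old one. In applications such as health care, the assessment must cover the chance of a bad outcome as well as the average outcome. Distributional OPE addresses this by estimating the law of the return (Chandak et al., 2021; Wu et al., 2023), but it assumes that rewards are recorded.

In the same applications, rewards are often missing not at random (MNAR): the chance of recording a reward depends on its value. Wei et al. (2026) observe that the next state of a Markov decision process (MDP) can serve as a shadow variable for the missing reward. They recover the mean reward through a bridge function, and they allow the target policy to depend on whether the previous reward was recorded. Their error bound is proportional to an ill-posedness coefficient and to $T^2$.

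This approach does not extend directly to distributions. Root-$n$ estimation of a functional essentially requires a bridge for that functional (Li et al., 2023). If the next state measures the reward with Gaussian error, its bounded functions have analytic conditional means, so none is a bridge for an indicator. One might expect $T$ such inverse problems to be harder than one. One might also expect dependence on the missingness indicators to be harmless, because they are always observed.

In this paper, we show that both expectations are wrong. The data miss only rapidly oscillating features of each reward law, and the noise in the other rewards smooths these features out of the return. We prove that the return distribution is a Lipschitz function of the observed-data law, up to an error exponentially small in $T$. However, a policy that reads an indicator makes the future depend on the noise in the corresponding reward, which can cancel the smoothing from that step. In a Gaussian model we determine the resulting exponent exactly. It is the reliability formula of Spearman (1910) and Brown (1910), evaluated at the number of unread steps.

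From these stability results, which hold on general state spaces, we derive a minimum-distance estimator for MDPs with a finite abstraction. It requires neither a propensity model nor knowledge of the behavior policy. We prove finite-sample error bounds and minimax lower bounds. Appendix A discusses related work.

## 2. Preliminaries

We consider an MDP with horizon $T$, standard Borel state space $\mathcal S$, finite action space $\mathcal A$ and known initial law. Let $O_t=1$ if the reward $R_t$ is recorded and $O_t=0$ otherwise, with $O_0=0$.

A *one-step law* is a triple $(f,K,e)$. It draws $R\sim f$ and then, independently given $R$, draws $S'\sim K(\cdot\mid R)$ and $O\sim\mathrm{Bernoulli}(e(R))$. We call $K$ the shadow kernel and $e$ the propensity. A *model* $P$ assigns a one-step law $P_t(\cdot\mid s,a)$ to each $(t,s,a)$, from which $(R_t,S_{t+1},O_t)$ is drawn given the past. This is the graphical model of Wei et al. (2026), with the joint law of reward and next state factorized in the opposite order. All objects indexed by $(s,a)$ are assumed measurable.

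**Assumption 2.1 (Positivity).** All propensities are at least $\underline e>0$.

The data are $n$ independent trajectories $(S_t,A_t,O_t,O_tR_t,S_{t+1})_{t\le T}$ from a behavior policy. The target policy has the form $\pi_t(a\mid S_t,O_{t-1})$. We estimate the law $\mathcal L(P)$, under $\pi$, of
$$G=R_1+\dots+R_T+h(S_{T+1}),$$
where $h$ is a known terminal payoff, possibly zero.

We say that $\pi$ *reads* $O_t$ if $\pi_{t+1}(\cdot\mid\cdot,0)\ne\pi_{t+1}(\cdot\mid\cdot,1)$. The last indicator $O_T$ is never read. The following observation explains why distributions are the natural target for such policies.

**Proposition 2.2 (Use of the indicators).** In any model with integrable returns, every target policy has the same mean return as some policy that reads no indicator. There is a model in which a policy reading $O_1$ has strictly larger $\Pr(G>0)$ than every policy that reads none.

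**Notation.** We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities, and $\|\mu\|_{\rm Kol}=\sup_y|\mu(-\infty,y]|$. For a signed measure $g$, the joint measure $g(dr)K(ds'\mid r)$ is $g\otimes K$, and $gK$ is its second marginal. Convolution always acts on the reward coordinate. The $N(0,a)$ density is $\phi_a$, with $\phi_0=\delta_0$, and $\xi,\xi_t$ are independent standard normal variables. Positive constants $c,C$ may change from line to line.

## 3. Identification and Stability

We study two settings. The first has bounded rewards.

**Assumption 3.1 (Bounded rewards with product bridges).** There are $q,\ell>0$, $B\ge2$ and $\vartheta\ge0$ such that every one-step law satisfies the following.

1. The law $f$ is supported on $[-1,1]$.
2. We have $f\otimes K\ge q\,(Q*U)$ for some probability measure $Q$ on $\mathbb R\times\mathcal S$, where $U$ is uniform on $[-\ell,\ell]$.
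3. For every measurable $\psi$ with $|\psi|\le1$, there is $b$ with $|b|\le B$ and
$$\big|\,\mathbb E[b(S')-R\,\psi(S')\mid R=r]\,\big|\le\vartheta\qquad\text{for all }|r|\le1 .$$

Condition 2 says that, with probability $q$, the reward contains noise that the next state does not see. It holds with $q=1$ under additive uniform noise. Condition 3 with $\psi=1$ and $\vartheta=0$ is the bridge equation of Wei et al. (2026). For general $\psi$ it recovers the covariance between the reward and a function of the next state. Such covariances already appear in the variance of the return.

Call $K$ a *Gaussian shadow* with variance $\sigma^2$ if
$$K(\cdot\mid r)=\int L(\cdot\mid z)\,\phi_{\sigma^2}(z-r)\,dz,$$
where $L(\cdot\mid z)$ is a Markov kernel concentrated on $\{b=z\}$ for some function $b$. Then the bridge $Z=b(S')$ equals $R+\sigma\xi$, and the rest of $S'$ says nothing more about $R$. Every linear model $S'=\mu+\theta R+N(0,\Sigma)$ with $\theta\neq0$ and $\Sigma\succ0$ has this form, with $\sigma^{-2}=\theta^\top\Sigma^{-1}\theta$.

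**Example 3.2 (Kernels with product bridges).** Condition 3 holds in the following cases.

1. For a geometric waiting time with success probability $(2-R)/4$, it holds with $B=6$ and $\vartheta=0$.
2. For a Gaussian shadow and any $\Omega\ge1$, it holds with $B=C\Omega$ and $\vartheta=Ce^{-c\Omega^2}$, where $c,C$ depend only on $\sigma$.

The second setting is the one in which we compute exact exponents.

**Assumption 3.3 (Gaussian noise).** There are $v,\sigma^2>0$ such that, in every one-step law, $K$ is a Gaussian shadow with variance $\sigma^2$ and $f=\nu*\phi_v$ for some probability measure $\nu$.

The objects $\nu$, $b$ and $L$ are unknown and may vary with $(t,s,a)$. Define
$$\rho=\frac{v}{v+\sigma^2},\qquad \gamma_m=\frac{m\rho}{1+(m-1)\rho}\quad\text{for real }m\ge1 .$$

For two models $P,P'$, let $\epsilon_t(s,a)$ be the norm of the difference between their conditional laws of the *observed* triple $(O_t,O_tR_t,S_{t+1})$. Let $\bar\epsilon_t=\mathbb E^\pi\epsilon_t(S_t,A_t)$, with the expectation taken under $P$.

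**Theorem 3.4 (Stability of the return distribution).** Let $P,P'$ satisfy Assumption 2.1.

(a) If both satisfy Assumption 3.1, then for every policy,
$$\|\mathcal L(P)-\mathcal L(P')\|\le Ce^{CB^2/T}\sum_{t=1}^T(\bar\epsilon_t+\vartheta)+Ce^{-cT},$$
where $c,C$ depend only on $q,\ell,\underline e$.

(b) If both satisfy Assumption 3.3 and $\pi$ leaves at least $m\ge1$ of $O_1,\dots,O_T$ unread, then
$$\|\mathcal L(P)-\mathcal L(P')\|\le C\sum_{t=1}^T\bar\epsilon_t^{\,\gamma_m},$$
where $C$ depends only on $\gamma_m$ and $\underline e$.

For both kernels in Example 3.2, with $\Omega=\sqrt T$ in the second, part (a) becomes
$$\|\mathcal L(P)-\mathcal L(P')\|\le C\sum_t\bar\epsilon_t+Ce^{-cT}.$$
Apart from the constant and the last term, this is the usual bound for fully observed rewards. It contains no ill-posedness coefficient.

## 4. Estimation

Theorem 3.4 applies to any estimator that returns a model satisfying its assumptions. An arbitrary propensity, however, cannot be learned in total variation at a uniform rate. We avoid this difficulty by fitting in a weaker distance.

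**Assumption 4.1 (Finite abstraction and concentrability).** The law $P_t(\cdot\mid s,a)$ depends on $(s,a)$ only through a known label $x(s,a)\in\{1,\dots,d\}$. At each step, the label probabilities under the target and behavior policies satisfy $d_t^\pi(x)\le\kappa\,d_t^b(x)$.

The policy may still depend on the whole state. Call a kernel *admissible* if it satisfies condition 3 of Assumption 3.1 or is a Gaussian shadow with variance $\sigma^2$, according to the setting.

**Assumption 4.2 (Realizability and covering).** All true one-step laws belong to a known class $\mathcal P$. There are probability measures $p_j$ and admissible kernels $K_j$, for $j\le N$, such that every $(f,K,e)\in\mathcal P$ satisfies
$$\|fK-p_j\|+\|f\otimes(K-K_j)\|\le\zeta\quad\text{for some }j.$$

The cover approximates only the next-state laws and the shadow kernels. It need not approximate the reward laws or the propensities.

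Let $\varphi_{ij}$ be the sign of a density of $p_j-p_i$. Let $\chi_{ij}(r,\cdot)$ be the sign of a density of $(K_j-K_i)(\cdot\mid r)$. Define
$$\tilde\chi_{ij}=O\Big\{\chi_{ij}(R,S')-\int\chi_{ij}(R,s')K_i(ds'\mid R)\Big\},$$
$$\Delta_{t,x'}(s')=\sum_{a:\,x(s',a)=x'}\{\pi_{t+1}(a\mid s',1)-\pi_{t+1}(a\mid s',0)\},\qquad\Delta_{T,x'}=0 .$$
For a signed measure $\mu$ on observed triples, define the seminorm
$$D_t(\mu)=\max_{i,j}|\mu[\varphi_{ij}(S')]|+\max_{i,j}|\mu[\tilde\chi_{ij}]|+\sum_{x'}\sup_y\big|\mu[O\,1\{R\le y\}\Delta_{t,x'}(S')]\big| .$$
The three terms test the next-state law, the shadow kernel and the part of the recorded rewards that affects the next action.

> **Algorithm 1 (Minimum-distance evaluation).**
> 1. For each $(t,x)$, form the empirical law $\mathbb P_{t,x}$ of the observed triples with label $x$ at step $t$.
> 2. Choose $\widehat P_t(\cdot\mid x)\in\mathcal P$ to minimize $D_t(\widehat P_t(\cdot\mid x)-\mathbb P_{t,x})$ within $1/n$. If there are no such triples, choose any element of $\mathcal P$.
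> 3. Output $\widehat{\mathcal L}=\mathcal L(\widehat P)$.

If the selection in step 2 is not measurable, expectations below are outer expectations.

## 5. Theoretical Results

### 5.1 Return distribution estimation error bound

**Theorem 5.1 (Estimation error bound).** Suppose Assumptions 4.1 and 4.2 hold and all members of $\mathcal P$ satisfy Assumption 2.1. Put
$$\epsilon_n=\zeta+\sqrt{\kappa d(d+\log N)/n}.$$

(a) If all members of $\mathcal P$ satisfy Assumption 3.1, then
$$\mathbb E\|\widehat{\mathcal L}-\mathcal L(P)\|_{\rm Kol}\le Ce^{CB^2/T}\,T(\epsilon_n+\vartheta)+Ce^{-cT}.$$

(b) If all members satisfy Assumption 3.3 and at least $m$ indicators are unread, then
$$\mathbb E\|\widehat{\mathcal L}-\mathcal L(P)\|_{\rm Kol}\le CT\epsilon_n^{\gamma_m}.$$

The constants have the same dependence as in Theorem 3.4.

To assess sharpness, take $\mathcal S=\mathbb R$, $\mathcal A=\{0,1\}$, a uniformly random behavior policy, and
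$$S_{t+1}=R_t-A_t+\sigma\xi_t .$$
Reward laws and propensities depend on $(t,A_t)$. The propensities are arbitrary measurable functions of the reward with values in $[1/5,4/5]$. We consider two nonparametric classes:

- In $\mathcal M_{\rm bd}$, each reward law is supported on $[-1,1]$ and has density at least $1/4$ there.
- In $\mathcal M_{\rm G}$, each reward law is $\nu*\phi_v$ with $\int e^{|y|}\nu(dy)\le10$.

In both classes $S_{t+1}+A_t$ is a known bridge. For fixed $T$ and bounded $h$, importance sampling therefore estimates the mean return at rate $n^{-1/2}$. For the distribution, define
$$\mathfrak R_n(\mathcal M,\pi)=\inf_{\widetilde{\mathcal L}}\sup_{P\in\mathcal M}\mathbb E\|\widetilde{\mathcal L}-\mathcal L(P)\|_{\rm Kol},$$
where the infimum is over all estimators.

### 5.2 A logarithmic horizon is necessary and sufficient

**Theorem 5.2 (Minimax bounds for bounded rewards).** Let $h=0$. There are $c,C$ depending only on $\sigma$ such that, for every policy, every $T\ge1$ and every $n\ge2$,
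$$\frac{c\,16^{-T}}{T\log(nT)}\le\mathfrak R_n(\mathcal M_{\rm bd},\pi)\le C\Big(\frac{T\log n}{\sqrt n}+e^{-cT}\Big).$$

If $T=o(\log n)$, no estimator converges at a polynomial rate. If $T$ is a sufficiently large multiple of $\log n$, Algorithm 1 attains $n^{-1/2}$ up to logarithms.

### 5.3 The price of reading the indicators

**Theorem 5.3 (Exact minimax exponent).** Fix $T$ and $\mathcal I\subseteq\{1,\dots,T-1\}$, and let $m=T-|\mathcal I|$. The following hold for all large $n$, with $C$ depending only on $T,v,\sigma$.

(a) For every $h$ and every policy that reads only indicators in $\mathcal I$,
$$\mathfrak R_n(\mathcal M_{\rm G},\pi)\le C\,(\log^3 n/n)^{\gamma_m/2}.$$

(b) Let $h(s)=1\{s>0\}$. Let $\pi$ choose $A_1=0$, choose $A_{t+1}=O_t$ for $t\in\mathcal I$, and choose $A_{t+1}=1\{S_{t+1}>0\}$ otherwise. Then
$$\mathfrak R_n(\mathcal M_{\rm G},\pi)\ge n^{-\gamma_m/2}e^{-C\sqrt{\log n}} .$$

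(c) If $h=0$, both bounds hold as stated when $m=1$. When $m\ge2$, both hold with $\gamma_{m+v/\sigma^2}$ in place of $\gamma_m$.

In the worst case, accuracy $\varepsilon$ for a policy that reads $k$ indicators therefore requires
$$n=\varepsilon^{-2-\frac{2\sigma^2}{(T-k)v}+o(1)}$$
trajectories. With $T=10$ and $\rho=1/5$, this is about $\varepsilon^{-2.8}$ for a policy that reads none and $\varepsilon^{-10}$ for one that reads all nine. The logged data are the same in the two cases.

## 6. Conclusion and Discussion

With MNAR rewards, the law of the return can be much easier to learn than the law of any single reward. A logarithmic horizon removes the ill-posedness for every policy. At a fixed horizon, the worst-case exponent is set by the number of steps at which the policy ignores the missingness indicator.

The exact exponent is specific to Gaussian noise. Its lower bound uses unbounded mixing laws, so classes with lighter tails may be easier. In Theorem 5.2 the constants in the two exponential terms do not match, and we do not claim that the factor $T$ is optimal. Finally, Algorithm 1 is a statistical construction, and we have not studied its computational cost.

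## Appendix A. Related Work

**Distributional OPE.** Chandak et al. (2021), Wu et al. (2023), Zhang et al. (2023) and Kuang et al. (2026) estimate return distributions without missing rewards. Wu et al. bound the total variation error by a sum of one-step errors. Theorem 3.4(a) gives a bound of that form using only errors in the observed-data law.

**Missing data.** D'Haultfœuille (2010) identifies an MNAR outcome law under completeness, and Li et al. (2023) characterize identification of individual functionals. In sequential problems, Wang et al. (2025), Wei et al. (2026) and Díaz (2026) estimate means. To our knowledge, the return distribution has not been studied under MNAR rewards, nor has the statistical cost of reacting to missingness.

**Deconvolution.** The closest precedent for the benefit of summation is Chesneau et al. (2015). They show that convolution powers of a density observed with additive noise can be estimated at a parametric rate under smoothness conditions. Their summands are independent and identically distributed, and the noise law is known or sampled separately. Here the shadow and the missingness indicator feed back into later rewards, and the exponent $\gamma_m$ accounts for that feedback. The single-step exponent $\rho$ is the familiar one for supersmooth deconvolution (Lacour, 2006).

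**Proof techniques.** Our lower bounds use oscillating perturbations of the kind in Butucea and Tsybakov (2008). Theorem 3.4(a) combines Lindeberg replacement with the extraction of a smooth component, a device used for total variation limit theorems by Bally and Caramellino (2016). Lemma F.2 is an $L^1$ form of logarithmic convexity for the backward heat equation (Payne, 1975). The estimator follows the minimum-distance principle of Yatracos (1985).

## Appendix B. Proofs of Proposition 2.2 and Example 3.2

**Proposition 2.2.** The first claim is the argument of Derman and Strauch (1966). Set $\bar\pi_t(a\mid s)=\Pr^\pi(A_t=a\mid S_t=s)$. By induction, $(S_t,A_t)$ has the same law under $\pi$ and $\bar\pi$ for every $t$. Hence the mean returns agree.

For the second claim, work in $\mathcal M_{\rm G}$ with $T=2$ and $h=0$. Under either first action, let $R_1\sim\phi_v$ with propensity
$$e^\circ(r)=\tfrac12+\tfrac14\tanh(r/2).$$
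At step 2, actions $0$ and $1$ have reward laws $\phi_v$ and $\phi_{v+1}$. Given $R_1=r$, the advantage of action $0$ for $\Pr(G>0)$ is
$$\Gamma(r)=\Phi(r/\sqrt v)-\Phi(r/\sqrt{v+1}),$$
where $\Phi$ is the standard normal distribution function. This function is odd and has the sign of $r$.

Given $Z=S_2+A_1=0$, the law of $R_1$ is symmetric. Therefore
$$\mathbb E[\Gamma(R_1)O_1\mid Z=z]>0>\mathbb E[\Gamma(R_1)(1-O_1)\mid Z=z]$$
at $z=0$, and by continuity on an interval around it. On that interval the unique best action depends on $O_1$, which gives a strict improvement. ∎

**Example 3.2.** In the first case, $K(z\mid r)=(1-\lambda)\lambda^z$ for $z=0,1,\dots$, with $\lambda=(2+r)/4$. Then $\mathbb E[\psi(S'-1)1\{S'\ge1\}\mid r]=\lambda\,\mathbb E[\psi(S')\mid r]$. Take $b(z)=4\psi(z-1)1\{z\ge1\}-2\psi(z)$.

In the second case, replace $\psi$ by $z\mapsto\int\psi\,dL(\cdot\mid z)$, so that it suffices to treat functions of $Z$. Fix an even real Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. Put $k_\Omega=\Omega k(\Omega\,\cdot)$ and $\psi_\Omega=\psi*k_\Omega$. Then $|\psi_\Omega|\le C$ and $|\psi_\Omega'|\le C\Omega$. By Lemma F.1,
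$$|\mathbb E[(\psi-\psi_\Omega)(Z)\mid r]|\le\|\phi_{\sigma^2}-\phi_{\sigma^2}*k_\Omega\|\le Ce^{-c\Omega^2}.$$
Gaussian integration by parts gives
$$\mathbb E[Z\psi_\Omega(Z)-\sigma^2\psi_\Omega'(Z)\mid r]=r\,\mathbb E[\psi_\Omega(Z)\mid r].$$
Take $Z1\{|Z|\le\Omega\}\psi_\Omega(Z)-\sigma^2\psi'_\Omega(Z)$ as the product bridge. For $|r|\le1$, the truncation adds an error of at most $Ce^{-c\Omega^2}$. ∎

## Appendix C. Proof of Theorem 3.4

### Part A: Error decomposition

For signed kernels $Q_t$ from $(s,a)$ to $(r,s',o)$, let $\mathcal L(Q_1,\dots,Q_T)$ be the signed law of $G$ obtained by composing them with $\pi$. This map is multilinear and has three properties.

- **(P1)** If every kernel other than $Q_t$ is Markov, then $\|\mathcal L\|\le\mathbb E\|Q_t(\cdot\mid S_t,A_t)\|$, with the expectation under $\pi,Q_1,\dots,Q_{t-1}$.
- **(P2)** Convolving any one kernel with a fixed probability measure $\mu$ convolves $\mathcal L$ with $\mu$ and leaves all state-action laws unchanged. Indeed, given $(s',o)$, a reward enters only through the sum. A convolution factor can therefore be moved from one step to another.
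- **(P3)** If $O_j$ is unread, then $\mathcal L$ depends on $Q_j$ only through its $(r,s')$ marginal.

Write the difference of two one-step laws as
$$P_t-P'_t=H_t\otimes\delta_0+V_t\otimes(\delta_1-\delta_0),$$
where the point masses refer to $o$, and
$$H_t=f\otimes K-f'\otimes K',\qquad V_t=(ef)\otimes K-(e'f')\otimes K'.$$
Telescoping gives
$$\mathcal L(P)-\mathcal L(P')=\sum_t\mathcal L(P_1,\dots,P_{t-1},P_t-P_t',P'_{t+1},\dots,P_T')=\sum_t(\mathcal H_t+\mathcal V_t),\tag{1}$$
where $\mathcal H_t$ and $\mathcal V_t$ come from the two summands. The measure $V_t$ involves only recorded rewards, so the main task is to bound $\mathcal H_t$.

Call two one-step laws *$\eta$-close* if, for some admissible $\bar K$,
$$\|fK-f'K'\|+\|f\otimes(K-\bar K)\|+\|f'\otimes(K'-\bar K)\|\le\eta .$$
With $g=f-f'$, the triangle inequality then gives
$$\|g\|\le2,\qquad\|g\bar K\|\le\eta,\qquad\|H_t-g\otimes\bar K\|\le\eta.\tag{2}$$

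**Lemma C.1.** Suppose the laws at $(t,s,a)$ are $\eta_t(s,a)$-close, and put $\bar\eta_t=\mathbb E^\pi\eta_t(S_t,A_t)$. In cases (a) and (b) of Theorem 3.4, respectively,
$$\|\mathcal H_t\|\le Ce^{CB^2/T}(\bar\eta_t+\vartheta)+Ce^{-cT},\qquad\|\mathcal H_t\|\le C\bar\eta_t^{\,\gamma_m}.$$

The theorem follows from this lemma. Both $\|V_t\|$ and $\|fK-f'K'\|$ are at most $\epsilon_t$, and
$$\underline e\,\|f\otimes(K-K')\|\le\|(ef)\otimes(K-K')\|\le\|V_t\|+\|ef-e'f'\|\le2\epsilon_t .$$
Taking $\bar K=K'$ shows that the laws are $3\epsilon_t/\underline e$-close. By (P1), $\|\mathcal V_t\|\le2\bar\epsilon_t$. Now sum over $t$ in (1), using $\bar\epsilon_t\le2$ in case (b) and decreasing $c$ in case (a).

It remains to prove the lemma.

### Part B: Bounded rewards

Put $q_0=q\underline e/2$ and $M=\lfloor q_0(T-1)/2\rfloor$. Since $\|\mathcal H_t\|\le2$, we may assume that $M\ge2$, and then $M\ge q_0T/8$.

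**Collecting noise from the other steps.** Each one-step law dominates $q_0(Q*U)\otimes\delta_1$. It can therefore be written as $q_0\,Q^1*U+(1-q_0)Q^0$ with Markov kernels $Q^1,Q^0$.

Expand all steps other than $t$ in this way. The number of factors $U$ is $\mathrm{Binomial}(T-1,q_0)$, which is less than $M$ with probability at most $e^{-q_0(T-1)/8}$. Each such term has norm at most $2$. In every other term, move $M$ factors to step $t$ by (P2) and apply (P1). The state-action laws of all the terms average to the law under $P$. Hence
$$\|\mathcal H_t\|\le\mathbb E^\pi\|H_t*u_M\|+2e^{-q_0(T-1)/8},\tag{3}$$
where $u_M$ is the density of $U^{*M}$.

**Derivatives of the noise.** For $p\ge2$, the density $u_p$ is symmetric and unimodal. Fourier inversion gives
$$\|u_p'\|=2u_p(0)\le\frac1\pi\int\Big|\frac{\sin\ell\omega}{\ell\omega}\Big|^pd\omega\le\frac{C}{\sqrt p}.$$
For $1\le j\le J:=\lfloor M/2\rfloor$, split the $M$ factors into $j$ groups of at least $\lfloor M/j\rfloor$ factors, and differentiate each group once. This gives $\|u_M^{(j)}\|\le(Cj/T)^{j/2}$. Since $j^j\le e^jj!$,
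$$a_j:=\frac{\|u_M^{(j)}\|}{j!}\le\frac{(C/T)^{j/2}}{\sqrt{j!}}\qquad(0\le j\le J).$$

**Iterating the product bridge.** For any signed measure $\mu$ on $[-1,1]$, condition 3 and duality give
$$\|(r\mu)\bar K\|\le B\|\mu\bar K\|+\vartheta\|\mu\|.$$
Since $\|r^jg\|\le2$ and $B\ge2$, induction from (2) gives $\|(r^jg)\bar K\|\le B^j(\eta+2\vartheta)$.

Now expand $r\mapsto u_M(\cdot-r)$ about $r=0$ through order $J-1$. For $|r|\le1$, the Taylor remainder has $L^1$ norm at most $a_J$. Therefore
$$\|(g\otimes\bar K)*u_M\|\le\sum_{j<J}a_j\|(r^jg)\bar K\|+2a_J\le\sqrt2\,e^{CB^2/T}(\eta+2\vartheta)+Ce^{-cT}.$$
Here we used $J\ge cT$ and the Cauchy–Schwarz bound $\sum_jy^j/\sqrt{j!}\le\sqrt2e^{y^2}$. Together with (2) and (3), this proves the first bound.

### Part C: Gaussian noise

Represent a one-step law by $R=\Theta+\sqrt v\,\xi_1$, $Z=R+\sigma\xi_2$ and $S'\sim L(\cdot\mid Z)$, where $\Theta\sim\nu$. Let $Y=\Theta+\rho(Z-\Theta)$. Then $R-Y$ is centered Gaussian with variance $u:=\rho\sigma^2$ and is independent of $(Y,S')$. Hence $f\otimes K$ has $\phi_u$ as a convolution factor.

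At least $m-1$ steps other than $t$ are unread. By (P3), (P2) and (P1),
$$\|\mathcal H_t\|\le\mathbb E^\pi\|H_t*\phi_M\|,\qquad M=(m-1)u .$$
Put
$$\lambda=\frac{\sigma^2}{M+\sigma^2},\qquad w=\lambda M,\qquad\text{so that}\quad\frac{v+w}{v+\sigma^2}=\gamma_{1+M/u}.\tag{4}$$
For $M>0$, completing the square gives
$$\phi_M(y-r)\,\phi_{\sigma^2}(z-r)=\phi_{M+\sigma^2}(y-z)\;\phi_w\big(\lambda y+(1-\lambda)z-r\big).$$
The map $(y,z)\mapsto(y-z,\lambda y+(1-\lambda)z)$ has determinant one. Integrating against $g(dr)$ and taking norms yields
$$\|(g\otimes\bar K)*\phi_M\|\le\|g*\phi_w\|,$$
which also holds for $M=0$.

Since $Z$ is a function of $S'$, we have $\|g*\phi_{\sigma^2}\|\le\|g\bar K\|\le\eta$. Apply Lemma F.2 to $\nu-\nu'$ with variances $v+w$ and $v+\sigma^2$. By (4), $\|g*\phi_w\|\le C\eta^{\gamma_m}$. Then (2) gives
$$\|H_t*\phi_M\|\le\min\{2,\eta+C\eta^{\gamma_m}\}\le C\eta^{\gamma_m}.$$
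Jensen's inequality completes the proof. ∎

**Remark C.2 (No terminal payoff).** Let $h=0$ and $m\ge2$. Only the reward marginal of step $T$ now matters.

For $t<T$, step $T$ supplies $\phi_v$ in place of $\phi_u$, so we may take $M=v+(m-2)u$ in (4). For $t=T$, we get $\|\mathcal H_T\|\le\mathbb E^\pi\|g*\phi_{(m-1)u}\|$ directly. The map $M\mapsto w$ is $1$-Lipschitz and sends $v$ to $u$, so the new $w$ is at most $(m-1)u$. The last norm is therefore at most $\|g*\phi_w\|$.

Hence Lemma C.1 holds with exponent $\gamma_{1+M/u}=\gamma_{m+v/\sigma^2}$.

## Appendix D. Proof of Theorem 5.1

Apply (1) with $P'=\widehat P$. Put $D_{t,x}=D_t(P_t(\cdot\mid x)-\widehat P_t(\cdot\mid x))$ and $\bar D_t=\sum_xd^\pi_t(x)D_{t,x}$. Since $\sum_{x'}|\Delta_{t,x'}|\le2$, we always have $D_{t,x}\le10$.

### D.1 Sampling error

Condition on the number $n_x\ge1$ of triples with label $x$ at step $t$. These triples are independent draws from the true observed law, and the algorithm ensures
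$$D_{t,x}\le2D_t(\mathbb P_{t,x}-P_t(\cdot\mid x))+1/n.$$

By Hoeffding's inequality, the two finite maxima in the empirical discrepancy have expectation at most $C\sqrt{\log(2N)/n_x}$. Each remaining supremum is over half-line indicators multiplied by a fixed function. The maximal inequality for such VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds its expectation by $C(\mathbb E\Delta_{t,x'}^2/n_x)^{1/2}$. Since $\sum_{x'}\Delta_{t,x'}^2\le2$, these bounds sum to at most $C\sqrt{d/n_x}$.

Including the case $n_x=0$, we obtain
$$\mathbb E[D_{t,x}\mid n_x]\le C\sqrt{(d+\log N)/(1+n_x)}.$$
For a binomial count, $\mathbb E(1+n_x)^{-1}\le1/(nd_t^b(x))$. Concentrability and Cauchy–Schwarz now give
$$\mathbb E\bar D_t\le C\sqrt{\kappa d(d+\log N)/n}.\tag{5}$$

### D.2 Bound of $\mathcal H_t$

Fix $(t,x)$. Let $j$ and $i$ be covering indices for the true law $(f,K,e)$ and the fitted law $(f',K',e')$. The test $\varphi_{ij}$ gives $\|p_j-p_i\|\le D_{t,x}+2\zeta$, so $\|fK-f'K'\|\le D_{t,x}+4\zeta$.

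The mean of $\tilde\chi_{ij}$ is at least $\underline e\|f\otimes(K_j-K_i)\|-\zeta$ under the true law, and at most $\zeta$ under the fitted law. Hence
$$\|f\otimes(K_j-K_i)\|\le(D_{t,x}+2\zeta)/\underline e.$$
Taking $\bar K=K_i$, the two laws are $(2D_{t,x}+8\zeta)/\underline e$-close. Lemma C.1 thus applies with $\bar\eta_t=(2\bar D_t+8\zeta)/\underline e$.

### D.3 Bound of $\mathcal V_t$

By (P3), $\mathcal V_T=0$. For $t<T$, let $\Pi_x$ be the true law of $R_1+\dots+R_{t-1}$ restricted to the event that step $t$ has label $x$. Its mass is $d_t^\pi(x)$.

Under $\widehat P$, the law of the return from step $t+1$ onward depends only on the label $x'$ at that step. Call it $\Gamma_{x'}$. Then
$$\mathcal V_t(-\infty,y]=\sum_{x,x'}\iint V_t\big[1\{r\le y-y_1-y_2\}\Delta_{t,x'}(s')\,\big|\,x\big]\,\Pi_x(dy_1)\,\Gamma_{x'}(dy_2).$$
By the definition of $D_t$, this gives $\|\mathcal V_t\|_{\rm Kol}\le\bar D_t$.

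Insert both bounds into (1) and use (5). In case (b), also use $\bar D_t\le10$ and Jensen's inequality. ∎

## Appendix E. Proofs of Theorems 5.2 and 5.3

### E.1 Upper bounds

Here $d=\kappa=2$ and $\underline e=1/5$, and there are only two shadow kernels. The class $\mathcal M_{\rm bd}$ satisfies condition 2 of Assumption 3.1 with $\ell=1$ and
$$q=\tfrac12\int\min_{|r|\le1}\phi_{\sigma^2}(z-r)\,dz.$$

It remains to cover the densities $f*\phi_{\sigma^2}$ within $\zeta=1/n$. Suppose first that $f$ is supported on $[-A,A]$ with $A\ge1$. Split this interval into $O(A)$ pieces of length at most $\sigma$, and expand $r\mapsto\phi_{\sigma^2}(\cdot-r)$ about each midpoint.

The Hermite bound $\|\phi^{(J)}_{\sigma^2}\|\le\sigma^{-J}\sqrt{J!}$ shows that the remainder after $J$ terms has norm at most $2^{-J}$. All these densities therefore lie within $\zeta/8$ of a ball of radius $2$ in a space of dimension $O(A\log n)$. Cover this ball by the usual volume argument, and move the centers into the class. This gives $\log N\le CA\log^2n$.

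For $\mathcal M_{\rm bd}$ take $A=1$. For $\mathcal M_{\rm G}$, the exponential moment allows truncation at $A=C\log n$. The upper bounds now follow from Theorem 5.1, using Example 3.2 with $\Omega=\sqrt T$ for $\mathcal M_{\rm bd}$ and Remark C.2 for Theorem 5.3(c).

### E.2 Lower bound in Theorem 5.2

We use two standard facts. First, if the data laws under two models differ by at most $1$ in norm, the minimax risk is at least a quarter of the Kolmogorov distance between their return laws. Second, if $\mu$ is a difference of probability measures with finite means, integration by parts gives
$$|\hat\mu(\omega)|\le|\omega|\int|\mu(-\infty,y]|\,dy,\qquad\hat\mu(\omega)=\int e^{i\omega y}\mu(dy).\tag{6}$$

For an integer $J\ge1$, let $\chi$ be the convolution of $1_{[-1/2,1/2]}$ with $J$ uniform densities on $[-1/(2J),1/(2J)]$. Then $\chi$ is even, is supported on $[-1,1]$, takes values in $[0,1]$ and integrates to $1$. Moreover $|\hat\chi(\omega)|\le(2J/|\omega|)^J$.

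Put $\Omega=4\pi J$ and $g(r)=\frac18\chi(r)\sin\Omega r$. At every step and under both actions, model $i\in\{0,1\}$ has reward density $f_i$ and propensity $e_i$, where
$$f_0=\tfrac12,\qquad f_1=\tfrac12+g,\qquad e_i=\frac1{4f_i}\qquad\text{on }[-1,1].$$
Both models lie in $\mathcal M_{\rm bd}$. Since $e_0f_0=e_1f_1$, their observed one-step laws differ by exactly $\|g*\phi_{\sigma^2}\|$.

For $|\omega|\le\Omega/2$ we have $|\hat g(\omega)|\le\pi^{-J}$. Fourier inversion then gives $\|g*\phi_{\sigma^2}\|_\infty\le Ce^{-cJ}$. We also have $|g*\phi_{\sigma^2}(z)|\le Ce^{-cz^2}$. Integrating the geometric mean of these two bounds gives $\|g*\phi_{\sigma^2}\|\le Ce^{-cJ}$. The data laws therefore differ by at most $CnTe^{-cJ}$, which is at most $1$ for a suitable $J\le C\log(nT)$.

Under any policy, the rewards are independent with density $f_i$. We have $\hat f_0(\Omega)=0$ and $\hat\chi(2\Omega)=0$, so
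$$|\hat f_1(\Omega)|=\tfrac18\int\chi(r)\sin^2\Omega r\,dr=\tfrac1{16}.$$
Let $\mu$ be the difference of the return laws. It is supported on $[-T,T]$, so (6) gives $16^{-T}\le2T\Omega\|\mu\|_{\rm Kol}$. ∎

### E.3 Lower bound in Theorem 5.3

**Construction.** Put $\bar v=v+\sigma^2$, $\Omega=\sqrt{(\log n)/\bar v}+\bar v$ and $\alpha=e^{-\Omega}$. Let $R_t=A_t+W_t$ with $W_t$ independent of the past, so that $S_{t+1}=W_t+\sigma\xi_t$.

For $t<T$, take $W_t\sim\phi_v$ and propensity $e^\circ(W_t)$, with $e^\circ$ as in Appendix B. At step $T$, let $W_T$ have density $f_\pm=\nu_\pm*\phi_v$, where
$$\nu_\pm=(1-\alpha)\delta_0+\alpha\,\phi_\Omega(y)(1\pm\sin\Omega y)\,dy .$$
We have $\int e^{|y|}d\nu_\pm\le3$. After the shift by $A_T$, the exponential moment is at most $3e<10$.

For $a>0$, Gaussian conditioning gives
$$\big(\phi_\Omega\sin(\Omega\,\cdot)\big)*\phi_a=\beta_a\,\phi_{\Omega+a}\sin(\Omega_a\,\cdot),\qquad\Omega_a=\frac{\Omega^2}{\Omega+a},\quad\beta_a=e^{-a\Omega\Omega_a/2}.\tag{7}$$
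Note that $\Omega-a\le\Omega_a\le\Omega$. Thus $f_\pm=f_0\pm g$, where $f_0=(f_++f_-)/2$ and
$$g=\alpha\beta_v\phi_{\Omega+v}\sin(\Omega_v\,\cdot),\qquad |g|\le\beta_vf_0 .$$
Take the propensities $e_\pm=e^\circ f_0/f_\pm$. They lie in $[1/5,4/5]$ for large $n$, so both models belong to $\mathcal M_{\rm G}$.

**The data laws are close.** Compare each model with the central one that uses $(f_0,e^\circ)$ at step $T$. The laws agree on $\{O_T=1\}$. On $\{O_T=0\}$, the subdensity of $S_{T+1}$ changes by $\pm g*\phi_{\sigma^2}$. By (7),
$$|g*\phi_{\sigma^2}|\le\beta_{\bar v}\,f_0*\phi_{\sigma^2}\le4\beta_{\bar v}\,\big((1-e^\circ)f_0\big)*\phi_{\sigma^2}.$$
The $\chi^2$ divergence for one trajectory is therefore at most
$$16\beta_{\bar v}^2\le16e^{-\bar v\Omega(\Omega-\bar v)}=o(1/n).$$
Hence the two data laws differ by $o(1)$ in norm.

**The return laws are separated.** Let $\Xi_t=O_t$ for $t\in\mathcal I$, and $\Xi_t=1\{S_{t+1}>0\}$ otherwise. Then $G=\sum_t(W_t+\Xi_t)$ has independent summands.

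Take $M=(m-1)u$, and $\lambda,w$ from (4). Let $\omega$ be the largest odd multiple of the number $\pi$ that is at most $\lambda\Omega_v-1$. Then $\omega=\lambda\Omega+O(1)$ and $\Omega_v-\omega\ge1$, and
$$\mathbb Ee^{i\omega G}=\prod_t\mathbb E\big[e^{i\omega W_t}(-1)^{\Xi_t}\big].\tag{8}$$

To evaluate the factors, define $I_a(y)=\mathbb E[\sin(yW)\operatorname{sgn}(W+\sigma\xi)]$ for $W\sim\phi_a$. Conditioning on $W+\sigma\xi$ gives
$$I_a(y)=\exp\Big(-\frac{a\sigma^2y^2}{2(a+\sigma^2)}\Big)\,F\Big(\frac{ay}{\sqrt{a+\sigma^2}}\Big),\qquad F(x)=\mathbb E\sin(x|\xi|).$$
The function $F$ solves $F'(x)=\sqrt{2/\pi}-xF(x)$ with $F(0)=0$. For $x>0$, it follows that
$$F(x)=\sqrt{2/\pi}\int_0^xe^{(z^2-x^2)/2}dz\ge\sqrt{2/\pi}\;\frac{1-e^{-x^2}}x .$$
Consequently, for $a\ge v$ and $y\ge1$,
$$I_a(y)\ge\frac c{y\sqrt a}\exp\Big(-\frac{a\sigma^2y^2}{2(a+\sigma^2)}\Big).\tag{9}$$

There are three kinds of factor in (8).

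1. *Unread steps before $T$.* Each of these $m-1$ factors has modulus $I_v(\omega)$. By (9), this is at least $e^{-u\omega^2/2-C\Omega}$.

2. *Read steps.* Each factor equals $-\frac12\int e^{i\omega x}\phi_v(x)\tanh(x/2)\,dx$. Move the contour to $\operatorname{Im}x=2\pi$. The only pole crossed is $i\pi$, where the integrand has residue $2\phi_v(i\pi)e^{-\pi\omega}$. The shifted integral is $O(e^{-2\pi\omega})$. The factor therefore has modulus at least $e^{-C\Omega}$.

3. *The last step.* This is the only factor that differs between the models. Both $g$ and $x\mapsto\mathbb E\operatorname{sgn}(x+\sigma\xi)$ are odd, so the difference has modulus
$$\alpha\beta_v\big\{I_{\Omega+v}(\Omega_v+\omega)+I_{\Omega+v}(\Omega_v-\omega)\big\}.$$
Both terms are positive by (9), and the modulus is at least
$$\exp\{-v\Omega^2/2-\sigma^2(\Omega_v-\omega)^2/2-C\Omega\}.$$

Let $\mu$ be the difference of the return laws. Since $M\lambda^2+\sigma^2(1-\lambda)^2=w$, multiplying these bounds and using (4) gives
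$$|\hat\mu(\omega)|\ge e^{-(v+w)\Omega^2/2-C\Omega}\ge n^{-\gamma_m/2}e^{-C\sqrt{\log n}}.$$
In both models $\mathbb Ee^{|G|}\le C$. Splitting the integral in (6) at $|y|=\log n$ gives
$$|\hat\mu(\omega)|\le\omega\big(2\|\mu\|_{\rm Kol}\log n+C/n\big).$$
This proves part (b).

**No terminal payoff.** Suppose $h=0$. If $m=1$, then $\lambda=1$ and $\Omega_v-\omega=O(1)$. The difference of the last factors now has modulus
$$2|\hat g(\omega)|=\alpha\beta_v\big\{e^{-(\Omega+v)(\Omega_v-\omega)^2/2}-e^{-(\Omega+v)(\Omega_v+\omega)^2/2}\big\}\ge e^{-v\Omega^2/2-C\Omega},$$
which gives the same bound.

If $m\ge2$, place the perturbation at an unread step before $T$, and take $W_T\sim\phi_v$ with propensity $e^\circ$. The last factor is then $e^{-v\omega^2/2}$, and there are $m-2$ factors of the first kind. The computation applies with $M=v+(m-2)u$. By (4), the exponent is $\gamma_{m+v/\sigma^2}$. ∎

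## Appendix F. Auxiliary Lemmas

**Lemma F.1 (Carlson–Beurling inequality).** If $\Psi,\Psi'\in L^2(\mathbb R)$, then $\Psi=\hat k$ for a function $k$ with $\|k\|\le(\|\Psi\|_2\|\Psi'\|_2)^{1/2}$.

*Proof.* Cauchy–Schwarz gives $\|k\|^2\le(\pi/a)\int(a^2+x^2)|k(x)|^2dx$ for every $a>0$. Optimize over $a$ and apply Plancherel's identity. ∎

**Lemma F.2 (Interpolation for Gaussian smoothing).** Let $0<a<b$ and $\gamma=a/b$. Every finite signed measure $\mu$ satisfies
$$\|\mu*\phi_a\|\le C_\gamma\,\|\mu\|^{1-\gamma}\,\|\mu*\phi_b\|^\gamma .$$

*Proof.* We may assume $\mu\ne0$ and, by scaling, that $b=2$ and $\|\mu\|=1$. Write $\|\mu*\phi_b\|=\epsilon=e^{-\Omega^2}$ with $\Omega\ge0$. The claim is trivial if $\Omega\le1$, so assume $\Omega>1$. Define
$$\Psi(\omega)=\frac{e^{-\gamma\omega^2}}{e^{-\omega^2}+\epsilon}=\epsilon^{\gamma-1}\Lambda(\omega^2-\Omega^2),\qquad\Lambda(y)=\frac{e^{-\gamma y}}{1+e^{-y}}.$$
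We have $|\Lambda'(y)|\le\Lambda(y)\le e^{-\min(\gamma,1-\gamma)|y|}$, and $|\omega^2-\Omega^2|\ge\Omega\,\big||\omega|-\Omega\big|$. Integrating gives
$$\|\Psi\|_2^2\le C_\gamma\epsilon^{2\gamma-2}/\Omega,\qquad\|\Psi'\|_2^2\le C_\gamma\epsilon^{2\gamma-2}\,\Omega .$$
By Lemma F.1, $\Psi=\hat k$ with $\|k\|\le C_\gamma\epsilon^{\gamma-1}$. Comparing Fourier transforms shows that
$$\mu*\phi_a=k*(\mu*\phi_b+\epsilon\mu).$$
The right side has norm at most $2C_\gamma\epsilon^\gamma$. ∎
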